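\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathcal D}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\defect}{def}

\title{Feature attribution for probabilistic prediction: a uniqueness theorem for distributional values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The distributional values of Franceschi, Donini, Archambeau and Seeger explain a probabilistic predictor by assigning to each feature the law of the change it causes in the output. They satisfy analogues of the Shapley axioms, but have lacked a uniqueness theorem. We show that their known properties do not characterize them, and we give axioms that do. For classifiers with at least four labels, the distributional Shapley value is the only rule that is efficient, symmetric, null on dummy features, and consistent with the merging of labels. No linearity or continuity is assumed, and four labels are necessary. For regression, a corresponding theorem holds with two or more outputs and fails with one. We also characterize the whole family of distributional values, with a stability constant independent of the numbers of features and labels. Finally, we show that shared noise is indispensable: among efficient rules that respect dummy features and use only the $d$ class probabilities, the least possible violation of merging consistency is exactly $1-1/\lfloor d/2\rfloor$ in total variation.
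\end{abstract}

\maketitle

\section{Introduction and motivations}

The main argument for explaining a Machine Learning (ML) model by Shapley values \cite{LL,Shapley} is a uniqueness theorem. A user who accepts four axioms has only one way to divide a numerical prediction among the input features.

The output of a classifier or a language model, however, is a random label. Its Shapley values, computed class by class, give the net effect of a feature on each class probability. They do not say which label is replaced by which, and they can vanish for a feature that always changes the prediction. For this reason, Franceschi, Donini, Archambeau and Seeger \cite{FDAS} introduced \emph{distributional values}. These assign to each feature a probability distribution on the switches ``from label $a$ to label $b$''.

It is proved in \cite[Proposition 3.9]{FDAS} that distributional values have five properties modeled on the classical axioms. The converse is left open there and, as far as we know, has remained open. This is the problem we consider: is the distributional Shapley value forced by axioms, as the classical value is, or is it one of many equally admissible constructions?

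\medskip
\noindent\textbf{Main result (informal).}
\emph{The five known properties do not determine the distributional Shapley value. Keep only efficiency, symmetry and the dummy axiom, and require that merging labels before or after the explanation gives the same answer. With four or more labels, the distributional Shapley value is then the only solution. With three labels the mean of the attribution is determined but its law is not, and with two labels not even the mean is determined.}

\subsection{Relation to multi-output rigidity}

Our question is motivated by the rigidity theorem of Biccari, Ib\'a\~nez de Opakua, Mato, Millet, Morales and Zuazua \cite{BIMMMZ} for predictors with values in $\R^m$. They impose the axioms on all outputs jointly and split a game into pieces carried by single outputs. Testing on unanimity games, they then show that no attribution leaks from one output to another.

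Our proof has a similar outline, if one views the law of an attribution as a vector indexed by ordered pairs of labels. Two obstacles arise. Label-valued games cannot be added, so the splitting needs another source. Moreover, efficiency only sees the net flow into each label, so mass could circulate among labels unnoticed. Merging removes both obstacles. It splits the probability of a switch into contributions of pairs of coalitions, and it turns leakage between unrelated coalitions into a violation of the dummy axiom in a coarser game.

The role of the outputs is reversed in the process. In \cite{BIMMMZ}, the scalar theory is already rigid and determines the multi-output one. Here the binary and scalar theories are not rigid, and uniqueness comes from the presence of several outputs.

\subsection{Why merging labels matters}

Label sets are partly conventional. A diagnostic model may distinguish the subtypes of a disease, while its user only cares about the disease. A language model distinguishes tokens that its reader regards as synonyms. One can explain the detailed prediction and then group the labels, or group the labels and then explain. If the answers differ, the reported probability that a feature turns ``healthy'' into ``ill'' depends on how many kinds of illness were named. Our axiom excludes this.

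\subsection{Comparison with related results}

Weber \cite{Weber} characterized the scalar values that average marginal contributions, using linearity, a dummy axiom and monotonicity. Young \cite{Young} characterized the Shapley value without additivity, an axiom whose relevance to ML is questioned in \cite{Kumar}. Kargin \cite{Kargin} studied the dispersion of the random marginal contribution. None of these results characterizes its law.

Two other extensions to probabilistic outputs have an axiomatic basis. Shapley compositions \cite{Noe} use the Aitchison vector space structure of the simplex. Stochastic Shapley values \cite{CMS} apply the Shapley formula to each realization of a random real-valued game. Like \cite{BIMMMZ}, both rest on linearity, and neither describes switches between labels.

Our merging axiom is modeled on the marginalization property of opinion pooling, which forces linear pooling when there are at least three outcomes \cite{AW,McConway}. Our proof that three labels determine the mean is that argument followed by Shapley's. The fact that class probabilities do not determine counterfactual switches is familiar from causal inference \cite{OS}. We compute what this costs an attribution rule.

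\subsection{Paper's contributions}

\begin{itemize}
\item[(C1)] We characterize the family of all distributional values (Theorem \ref{thm:rigidity}) and the distributional Shapley value (Theorem \ref{thm:unique}). The first characterization is stable, with an absolute constant (Proposition \ref{prop:stable}).
\item[(C2)] We show that the properties in \cite{FDAS} are insufficient and that four labels are necessary (Theorem \ref{thm:threshold}).
\item[(C3)] We prove uniqueness for regression with at least two outputs, and show that it fails with one (Theorem \ref{thm:regression}).
\item[(C4)] We find the exact minimal inconsistency of rules that use only class probabilities (Theorem \ref{thm:defect}).
\end{itemize}

\subsection{Paper's organization}

Section \ref{sec:main} states the results and sketches the main arguments. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} lists open problems. Complete proofs are in Appendices \ref{app:A} and \ref{app:B}.

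\section{Distributional values for model interpretability}\label{sec:main}

\subsection{Scalar games and the Shapley value}

Fix a set of features, or players, $[n]=\{1,\dots,n\}$. The Shapley value of a game $u:2^{[n]}\to\R$ is
\begin{align}\label{eq:shapley}
\phi_i(u)=\sum_{S\subseteq[n]\setminus\{i\}}w(S)\big[u(S\cup\{i\})-u(S)\big],
\qquad w(S)=\frac{|S|!\,(n-|S|-1)!}{n!}.
\end{align}
The weights in this sum add up to one, and $\sum_i\phi_i(u)=u([n])-u(\varnothing)$. The unanimity games $u_T(S)=\mathbf 1_{T\subseteq S}$, $T\ne\varnothing$, together with the constant game, form a basis of the space of games. They satisfy $\phi_i(u_T)=\mathbf 1_{i\in T}/|T|$ \cite{Shapley}. For vector-valued games we apply \eqref{eq:shapley} to each coordinate.

\subsection{Stochastic games and distributional rules}

Let the label set be $Y=\{1,\dots,d\}$ with $d\ge2$, or $Y=\N=\{1,2,\dots\}$, in which case $d=\infty$.

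\begin{definition}
A \textbf{stochastic game} is a family $V=(V(S))_{S\subseteq[n]}$ of $Y$-valued random variables on a common probability space. Games with the same joint law are identified. The \textbf{predictive game} $\pi_V$ assigns to $S$ the probability vector $(\mathbb P(V(S)=b))_{b\in Y}$.
\end{definition}

Here $V(S)$ is the label produced when the features in $S$ are present. The common probability space is the ``noise sharing'' of \cite{FDAS}: for instance, the model is run on each coalition with the same random seed.

The possible changes of label form the set
\[
\D=\{0\}\cup\{(a,b)\in Y^2:a\ne b\}.
\]
We write $[a\to b]$ for $(a,b)$ if $a\neq b$, and for $0$ if $a=b$. Under one-hot encoding, $[a\to b]$ is the vector $e_b-e_a$. A map $f:Y\to Y$ acts on $\D$ by $[a\to b]\mapsto[f(a)\to f(b)]$. We denote push-forwards of measures by $f_\#$.

\begin{definition}
A \textbf{rule} $Q$ assigns to each stochastic game $V$ and each $i\in[n]$ a probability measure $Q_i(V)$ on $\D$. Its \textbf{mean} and its \textbf{importance score} are
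\[
M_i(V)_b=\sum_{a\ne b}\big[Q_i(V)(a,b)-Q_i(V)(b,a)\big]\quad(b\in Y),
\qquad \iota_i(V)=1-Q_i(V)(0).
\]
\end{definition}

\begin{definition}[\cite{FDAS}]
A \textbf{coalition structure} $p$ consists of a probability distribution $p^i$ on the subsets of $[n]\setminus\{i\}$ for each $i$. Its \textbf{distributional value} is the rule
\[
Q^p_i(V)=\text{law of }\big[V(S)\to V(S\cup\{i\})\big],\qquad S\sim p^i\text{ independent of }V.
\]
The choice $p^i=w$ gives the \textbf{distributional Shapley value} $Q^{\Sh}$, whose importance score we denote by $\iota^{\Sh}$.
\end{definition}

\subsection{Shapley axioms in the distributional setting}

\begin{definition}\label{def:axioms}
We consider the following axioms, each required for all games and players.
\begin{itemize}
\item[(i)] \textbf{Efficiency.} $\sum_iM_i(V)=\pi_V([n])-\pi_V(\varnothing)$.
\item[(ii)] \textbf{Symmetry.} If $V(S\cup\{i\})=V(S\cup\{j\})$ almost surely for all $S\subseteq[n]\setminus\{i,j\}$, then $Q_i(V)=Q_j(V)$.
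\item[(iii)] \textbf{Dummy.} If $V(S\cup\{i\})=V(S)$ almost surely for all $S$, then $Q_i(V)=\delta_0$.
\item[(iv)] \textbf{Merging consistency.} $Q_i(f\circ V)=f_\#Q_i(V)$ for every $f:Y\to Y$.
\end{itemize}
A rule is \textbf{normalized} if $Q_i(V)=\delta_{(a,b)}$ whenever $a\ne b$ are labels such that $V(S)=a$ for all $S\not\ni i$ and $V(S)=b$ for all $S\ni i$.
\end{definition}

Axiom (iv) includes the renaming of labels. Efficiency and dummy imply normalization. Indeed, in the game just described they give $M_i(V)=e_b-e_a$, so almost every switch ends at $b$ and starts at $a$, and $0$ has no mass.

A rule is an arbitrary function of the law of $V$, and the axioms do not ask it to sample coalitions. Our first result shows that it must behave as if it did.

\begin{theorem}[Rigidity of distributional rules]\label{thm:rigidity}
Let $d\ge4$. A rule is normalized and satisfies dummy and merging consistency if and only if it equals $Q^p$ for a coalition structure $p$. This structure is unique.
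\end{theorem}

\begin{proof}[Proof sketch]
Regard a game as a coloring of the pairs (coalition, noise value). By merging, the probability of a switch from $a$ to $b$ is a function $F(A,B)$ of the two color classes alone. A fourth label makes $F$ additive in each argument. Suppose that adding or removing $i$ never leads from $A$ to $B$. Then some coarser game separates $A$ from $B$ and has $i$ as a dummy, so $F(A,B)=0$. Normalization excludes the switches caused by removing $i$. What is left is a probability measure on the steps $S\to S\cup\{i\}$. The full proof is in Appendix \ref{app:A}.
\end{proof}

Testing on unanimity games now identifies the coalition structure.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $d\ge4$. The distributional Shapley value is the unique rule satisfying efficiency, symmetry, dummy and merging consistency.
\end{theorem}

In particular, the axioms imply \emph{mixture linearity}: the rule is affine in the law of the game. This property stands in for additivity in \cite{FDAS}, and it need not be assumed.

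To measure how far a rule is from merging consistency, we define its \emph{defect} by
\[
\defect(Q)=\sup_{V,\,i,\,f}\TV\big(Q_i(f\circ V),\,f_\#Q_i(V)\big),
\qquad \TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|.
\]
Although there are $2^n$ coalitions, errors do not accumulate over them.

\begin{proposition}[Stability]\label{prop:stable}
Let $d\ge4$, and let $Q$ be a normalized rule satisfying the dummy axiom. There is a coalition structure $p$ such that
\[
\big|Q_i(V)(C\times C')-Q^p_i(V)(C\times C')\big|\le 2000\,\defect(Q)
\]
for all games $V$, all $i\in[n]$ and all disjoint $C,C'\subseteq Y$.
\end{proposition}

\subsection{On the choice of axioms and the number of labels}

There is a simple competitor to $Q^{\Sh}$, which moves mass directly from the classes that lose probability to those that gain it. Let $z\in\ell^1(Y)$ have sum zero and $t=\|z\|_1/2\le1$. Define a probability measure on $\D$ by
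\begin{align}\label{eq:R}
R(z)(a,b)=\frac{z_a^-z_b^+}{t},\qquad R(z)(0)=1-t,
\end{align}
with $R(0)=\delta_0$. This is the usual maximal coupling construction, and its mean is $z$. The \emph{net rule} and its averaged version are
\[
Q^{\net}_i(V)=R\big(\phi_i(\pi_V)\big),\qquad
\overline Q_i(V)=\sum_{v:2^{[n]}\to Y}\mathbb P(V=v)\,Q_i^{\net}(v).
\]
They are well defined because $\phi_i(\pi_V)$ is an average of differences of probability vectors.

For the Shapley structure, the five properties of \cite[Proposition 3.9]{FDAS} are the identity $M_i(V)=\phi_i(\pi_V)$, the dummy axiom, mixture linearity, efficiency conditionally on the noise, and symmetry.

\begin{theorem}[Sharpness]\label{thm:threshold}
Let $n\ge2$.
\begin{itemize}
\item[(a)] For every $d\ge2$, the rule $\overline Q$ has these five properties and differs from $Q^{\Sh}$.
\item[(b)] For $d\in\{2,3\}$, both $\overline Q$ and $Q^{\net}$ satisfy axioms \emph{(i)--(iv)} and differ from $Q^{\Sh}$.
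\item[(c)] For $d=3$, every rule satisfying \emph{(i)--(iv)} has
\[
M_i(V)=\phi_i(\pi_V),\qquad \tfrac12\|\phi_i(\pi_V)\|_1\le\iota_i(V)\le\iota_i^{\Sh}(V).
\]
The two bounds are attained by $Q^{\net}$ and $Q^{\Sh}$, respectively.
\item[(d)] For $d=2$, axioms \emph{(i)--(iv)} do not determine the mean.
\end{itemize}
\end{theorem}

For $n\ge2$, no axiom can be omitted from Theorem \ref{thm:unique}. The constant rule $\delta_0$ satisfies all but (i). The rule $Q^p$ with $p^i$ concentrated on $\{1,\dots,i-1\}$ satisfies all but (ii). The rule that reports $[V(\varnothing)\to V([n])]$ with probability $1/n$, and $0$ otherwise, satisfies all but (iii). Finally, $\overline Q$ satisfies all but (iv).

\subsection{Distributional values for ML models}

Theorem \ref{thm:unique} covers multiclass classifiers with at least four classes, classifiers with two or more binary outputs, and models that generate finite strings. We now turn to regression, which includes the Gaussian games of \cite{FDAS}.

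In this setting $V(S)$ takes values in $\R^m$, and a rule assigns a Borel probability measure $Q_i(V)$ on $\R^m$. The distributional Shapley value is the law of $V(S\cup\{i\})-V(S)$, with $S\sim w$ independent of $V$. Symmetry and dummy are unchanged. The other axioms are as follows.
\begin{itemize}
\item \textbf{Range.} If all $V(S)$ lie almost surely in a closed set $K$, then $Q_i(V)$ is concentrated on the closure of $K-K$.
\item \textbf{Efficiency.} If $V$ takes finitely many values, the means of the $Q_i(V)$ sum to $\mathbb E[V([n])-V(\varnothing)]$.
\item \textbf{Linear consistency.} $Q_i(LV)=L_\#Q_i(V)$ for every linear $L:\R^m\to\R^m$.
\end{itemize}
The range condition says that an attribution is a possible change of the output. It is built into the definition in \cite{FDAS}, and into our set $\D$. Linear consistency replaces merging. For $m\ge2$ it contains a form of additivity, since $L$ may add two outputs.

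\begin{theorem}[Multi-output regression]\label{thm:regression}
If $m\ge2$, the distributional Shapley value is the unique rule on $\R^m$-valued games satisfying range, efficiency, symmetry, dummy and linear consistency. If $m=1$ and $n\ge2$, it is not unique, even among mixture-linear rules.
\end{theorem}

\begin{proof}[Proof sketch]
Quantize one output and store a code for its cell in a second output. Choose the codes so that their nonzero differences are distinct. By the range condition, the attribution of the code reveals a switch between cells, and Theorem \ref{thm:unique} gives the law of that switch. This determines the attribution of the original output up to the mesh size. See Appendix \ref{app:A}.
\end{proof}

So far the joint law of $V$ has been given. Often a model exposes only its class probabilities. We call a rule on $Y$-valued games \emph{prediction-based} if $Q_i(V)$ depends only on $\pi_V$. The net rule is one example. Another is obtained by coupling the distributions $\pi_V(S)$ through common Gumbel noise and then applying $Q^{\Sh}$. This gives the categorical values of \cite{FDAS}, where we allow logits equal to $-\infty$.

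\begin{theorem}[The cost of ignoring the noise]\label{thm:defect}
For every $n\ge1$ and $d\ge2$, the minimum of $\defect(Q)$ over the prediction-based rules satisfying efficiency and dummy is
\[
1-\frac1{\lfloor d/2\rfloor},
\]
understood as $1$ when $d=\infty$. It is attained by $Q^{\net}$.
\end{theorem}

\begin{corollary}[Impossibility of prediction-based attribution]
A prediction-based rule satisfying efficiency, dummy and merging consistency exists if and only if $d\le3$.
\end{corollary}

Thus the noise should be fixed at the finest level of labels and kept when labels are merged. No recipe that rebuilds it from the merged probabilities is consistent. Note also that the invariance under reparameterization stated in \cite[Remark 3.4]{FDAS} requires the joint law of $V$ to be preserved. Preserving each $\pi_V(S)$ is not enough.

\section{A worked example}\label{sec:example}

Let $n=2$ and $d=4$, and consider the deterministic game
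\[
V(\varnothing)=1,\qquad V(\{1\})=2,\qquad V(\{2\})=3,\qquad V(\{1,2\})=4.
\]
The class-wise Shapley value of feature $1$ is $\frac12(e_2+e_4-e_1-e_3)$. It is the mean of both
\[
Q_1^{\Sh}(V)=\tfrac12\big(\delta_{(1,2)}+\delta_{(3,4)}\big)
\quad\text{and}\quad
Q_1^{\net}(V)=\tfrac14\big(\delta_{(1,2)}+\delta_{(1,4)}+\delta_{(3,2)}+\delta_{(3,4)}\big).
\]
Table \ref{tab} compares these rules under two mergings, with $\nu=\frac12(\delta_{(1,2)}+\delta_{(2,1)})$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c||c|c|}\hline
Merging & Rule & Explain, then merge & Merge, then explain\\ \hline\hline
$1,2\mapsto1;\ \ 3,4\mapsto2$ & $Q^{\Sh}$ & $\delta_0$ & $\delta_0$\\
 & $Q^{\net}$ & $\frac12\delta_0+\frac12\nu$ & $\delta_0$\\ \hline
$1,4\mapsto1;\ \ 2,3\mapsto2$ & $Q^{\Sh}$ & $\nu$ & $\nu$\\
 & $Q^{\net}$ & $\frac12\delta_0+\frac12\nu$ & $\delta_0$\\ \hline
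\end{tabular}
\vspace{6pt}
\caption{Exact attributions of feature $1$.}\label{tab}
\end{table}

After the first merging, the label depends only on feature $2$. Yet the detailed net explanation says that feature $1$ changes it half of the time. This is the leakage that the axioms exclude, and its size is the value given by Theorem \ref{thm:defect}. After the second merging the game is XOR. Feature $1$ always changes the label, and Theorem \ref{thm:unique} forces importance one, although all its class-wise Shapley values vanish.

\section{Conclusions and open problems}\label{sec:conclusion}

The distributional Shapley value is characterized by three classical axioms and merging consistency, as soon as there are four labels. The last axiom is our addition, and Theorem \ref{thm:threshold} shows that some addition to the known properties is unavoidable. The characterization takes the shared noise as part of the model. It does not select a coupling, and by Theorem \ref{thm:defect} no selection from class probabilities can respect merging. Three questions remain.
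\begin{itemize}
\item[1.] \textbf{Joint laws.} We determine the law of each feature's attribution. How many labels are needed to characterize a joint law for all features?
\item[2.] \textbf{Stability in total variation.} Proposition \ref{prop:stable} controls switches between two groups of labels. What is the optimal dependence on $d$ for arbitrary subsets of $\D$?
\item[3.] \textbf{Fixed taxonomies.} If only the mergings in a given hierarchy are required, which hierarchies admit a consistent prediction-based rule?
\end{itemize}

\appendix

\section{Proof of the main results}\label{app:A}

Let $\Omega=[0,1)$ with Lebesgue measure $\rho$, and let $Z=2^{[n]}\times\Omega$. A $Y$-valued game has countably many realizations, so it can be represented by a measurable map $V:Z\to Y$. Conversely, every such map is a game. All subsets of $Z$ below are measurable, and we write $A_S=\{\omega:(S,\omega)\in A\}$.

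Fix a player $i$. Set
\[
Z^-=\{(S,\omega):i\notin S\},\qquad Z^+=Z\setminus Z^-,\qquad \sigma(S,\omega)=(S\triangle\{i\},\omega).
\]
For a distribution $p^i$ and $E\subseteq Z^-$, let $\lambda_p(E)=\sum_{S\not\ni i}p^i(S)\rho(E_S)$. For a game $V$ and disjoint $C,C'\subseteq Y$, let
\[
E(V;C,C')=\{z\in Z^-:V(z)\in C,\ V(\sigma z)\in C'\}.
\]
By the definition of $Q^p$,
\begin{align}\label{eq:Qp}
Q_i^p(V)(C\times C')=\lambda_p\big(E(V;C,C')\big).
\end{align}

We prove the central lemma with error terms, so that it yields both rigidity and stability.

\begin{lemma}[No leakage]\label{lem:leak}
Let $d\ge4$, let $Q$ be a normalized rule satisfying dummy, and put $\varepsilon=\defect(Q)$. There is a function $G$ from subsets of $Z^-$ to $[0,1]$ with the following properties.
\begin{itemize}
\item[(a)] $G(\varnothing)=0$, $G(Z^-)=1$, and $G(E)$ depends only on the joint law of $(\mathbf 1_{E_S})_{S\not\ni i}$ under $\rho$.
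\item[(b)] $|G(E\cup E')-G(E)-G(E')|\le13\varepsilon$ for disjoint $E,E'$.
\item[(c)] $|Q_i(V)(C\times C')-G(E(V;C,C'))|\le41\varepsilon$ for all $V$ and all disjoint $C,C'\subseteq Y$.
\end{itemize}
\end{lemma}

\begin{proof}
For disjoint $A,B\subseteq Z$, let $V_{A,B}$ equal $1$ on $A$, $2$ on $B$ and $3$ elsewhere. Define
\[
F(A,B)=Q_i(V_{A,B})(1,2),\qquad G(E)=F(E,\sigma E).
\]
The three claims in (a) follow from dummy, normalization and the identification of games with equal laws, respectively.

\medskip
\noindent\textit{Step 1: splitting.} Given $V,C,C'$, let $f$ send $C$ to $1$, $C'$ to $2$ and all other labels to $3$. Then $f\circ V=V_{V^{-1}C,V^{-1}C'}$, and the definition of the defect gives
\begin{align}\label{eq:reduce}
\big|Q_i(V)(C\times C')-F(V^{-1}C,V^{-1}C')\big|\le\varepsilon.
\end{align}
Let $A,B,B'$ be pairwise disjoint, and let $V$ equal $1,2,3$ on these sets and $4$ elsewhere. Apply \eqref{eq:reduce} with $C=\{1\}$ and with $C'=\{2\}$, $\{3\}$ and $\{2,3\}$. This gives
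\begin{align}\label{eq:split}
|F(A,B\cup B')-F(A,B)-F(A,B')|\le3\varepsilon.
\end{align}
Exchanging $C$ and $C'$ gives the same estimate in the first argument.

\medskip
\noindent\textit{Step 2: no leakage between unrelated coalitions.} Suppose that $A\subseteq J$ and $B\subseteq J^c$ for some $J\subseteq Z$. Let $V$ equal $1,2,3,4$ on $A$, $B$, $J\setminus A$, $J^c\setminus B$, respectively. By \eqref{eq:reduce} and the nonnegativity of $Q_i(V)$,
\[
F(A,B)\le Q_i(V)(1,2)+\varepsilon\le Q_i(V)(\{1,3\}\times\{2,4\})+\varepsilon\le F(J,J^c)+2\varepsilon.
\]
If $\sigma J=J$, then $i$ is a dummy in $V_{J,J^c}$, so $F(J,J^c)=0$. If $J=Z^+$, normalization gives $Q_i(V_{J,J^c})=\delta_{(2,1)}$, and again $F(J,J^c)=0$. Taking $J=A\cup\sigma A$ or $J=Z^+$, we obtain for disjoint $A,B$
\begin{align}\label{eq:noleak}
0\le F(A,B)\le2\varepsilon\quad\text{if }\sigma A\cap B=\varnothing,\ \text{ or if }A\subseteq Z^+\text{ and }B\subseteq Z^-.
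\end{align}

\medskip
\noindent\textit{Step 3: reassembling the pieces.} Three applications of \eqref{eq:split} expand $F(E\cup E',\sigma E\cup\sigma E')$ into four terms, with error at most $9\varepsilon$. Two of the terms are $G(E)$ and $G(E')$. The other two are each at most $2\varepsilon$ by \eqref{eq:noleak}. This proves (b).

For (c), partition $A=V^{-1}C$ and $B=V^{-1}C'$ as follows:
\begin{align*}
A_0&=A\cap\sigma B\cap Z^-,& A_1&=A\cap\sigma B\cap Z^+,& A_2&=A\setminus\sigma B,\\
B_0&=\sigma A_0,& B_1&=\sigma A_1,& B_2&=B\setminus\sigma A.
\end{align*}
Note that $A_0=E(V;C,C')$. Eight applications of \eqref{eq:split} expand $F(A,B)$ into the nine terms $F(A_r,B_s)$, with error at most $24\varepsilon$. The term $(0,0)$ is $G(A_0)$. The term $(1,1)$ satisfies the second condition in \eqref{eq:noleak}, and the other seven satisfy the first. Hence $|F(A,B)-G(A_0)|\le40\varepsilon$. Adding \eqref{eq:reduce} proves (c).
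\end{proof}

We will use the elementary fact that a bounded function $h:[0,1]\to\R$ with $h(s+t)=h(s)+h(t)$ whenever $s+t\le1$ satisfies $h(t)=t\,h(1)$.

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
Each $Q^p$ is normalized and satisfies dummy and merging consistency, directly from its definition.

Conversely, fix $i$ and apply Lemma \ref{lem:leak} with $\varepsilon=0$. Then $G$ is finitely additive. For $S\not\ni i$ and $U\subseteq\Omega$, the number $G(\{S\}\times U)$ depends only on $\rho(U)$, and it is a bounded additive function of $\rho(U)$. It therefore equals $p^i(S)\rho(U)$, where $p^i(S)=G(\{S\}\times\Omega)\ge0$. These numbers sum to $G(Z^-)=1$, and additivity gives $G=\lambda_p$.

By Lemma \ref{lem:leak}(c) and \eqref{eq:Qp}, the measures $Q_i(V)$ and $Q_i^p(V)$ agree on every pair $(a,b)$ with $a\ne b$. As both have mass one, they are equal. Finally, $p$ is unique because $p^i(S)=Q_i^p(V)(1,2)$ for the game $V$ that equals $2$ at $S\cup\{i\}$ and $1$ elsewhere.
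\end{proof}

The next lemma is Shapley's argument.

\begin{lemma}\label{lem:unanimity}
Let $Q$ satisfy efficiency, symmetry and dummy. Suppose there are linear functionals $\psi_i$ on scalar games such that $M_i(1+u)_2=\psi_i(u)$ for every $u:2^{[n]}\to\{0,1\}$, where $1+u$ is viewed as a deterministic game with labels $1,2$. Then $\psi_i=\phi_i$ for all $i$.
\end{lemma}

\begin{proof}
By dummy, $\psi_i$ vanishes on the constant game, and $\psi_i(u_T)=0$ for $i\notin T$. By symmetry, the numbers $\psi_i(u_T)$ with $i\in T$ are equal, and by efficiency they sum to one. Thus $\psi_i$ and $\phi_i$ agree on a basis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
\textbf{Existence.} The rule $Q^{\Sh}$ satisfies (iii) and (iv), as every $Q^p$ does. Its mean is $\phi_i(\pi_V)$, which gives (i). If $i$ and $j$ are symmetric in $V$, their transposition leaves $V$ unchanged almost surely. It also carries the Shapley weights of $i$ to those of $j$. This gives (ii).

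\medskip
\noindent\textbf{Uniqueness.} A rule satisfying (i)--(iv) is normalized, so it equals some $Q^p$ by Theorem \ref{thm:rigidity}. Lemma \ref{lem:unanimity} applies with
\[
\psi_i(u)=\sum_{S\not\ni i}p^i(S)\big[u(S\cup\{i\})-u(S)\big].
\]
Evaluating $\psi_i=\phi_i$ on the indicator of the single coalition $S\cup\{i\}$ gives $p^i(S)=w(S)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
We use the theorem of Kalton and Roberts \cite[Theorem 4.1]{KR}: if $G$ is a real function on an algebra of sets, $G(\varnothing)=0$, and $|G(E\cup E')-G(E)-G(E')|\le\delta$ for all disjoint $E,E'$, then some finitely additive real function $\mu$ satisfies $|G-\mu|\le45\delta$ on the algebra.

Fix $i$, take $G$ and $\varepsilon$ from Lemma \ref{lem:leak}, and put $\delta=13\varepsilon$ and $\kappa=45\delta$. We may assume $\kappa<1$, since otherwise the claimed bound exceeds one.

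\medskip
\noindent\textit{Step 1: dyadic sets.} Let $\mathcal A_r$ be the algebra on $Z^-$ whose atoms are the sets $\{S\}\times I$, with $I$ a half-open dyadic interval of length $2^{-r}$. Choose an additive $\mu_r$ within $\kappa$ of $G$ on $\mathcal A_r$. By Lemma \ref{lem:leak}(a), $G$ is invariant under the rotations of $\Omega$ by multiples of $2^{-r}$. Averaging $\mu_r$ over these rotations preserves the bound and puts it in the form $\mu_r(E)=\sum_S\gamma^r_S\rho(E_S)$, with $|\gamma_S^r|\le1+\kappa$. A subsequence of $\gamma^r$ converges to some $\gamma$. Since the algebras are nested,
\[
\Big|G(E)-\sum_S\gamma_S\rho(E_S)\Big|\le\kappa\qquad\text{for all }E\in\mathcal A:=\bigcup_r\mathcal A_r.
\]

\noindent\textit{Step 2: normalization.} Apply this to $\{S:\gamma_S<0\}\times\Omega$, to $\{S:\gamma_S>0\}\times\Omega$ and to $Z^-$. As $0\le G\le1$ and $G(Z^-)=1$, we get $\|\gamma^-\|_1\le\kappa$ and $1-\kappa\le\|\gamma^+\|_1\le1+\kappa$. Hence $p^i=\gamma^+/\|\gamma^+\|_1$ is a probability distribution with $\|p^i-\gamma\|_1\le2\kappa$. It follows that $|G-\lambda_p|\le3\kappa$ on $\mathcal A$.

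\medskip
\noindent\textit{Step 3: general sets.} For any $E\subseteq Z^-$, the random vector $(\mathbf 1_{E_S})_S$ takes finitely many values. Without changing its law, and hence without changing $G(E)$ or $\lambda_p(E)$, we may assume that each $E_S$ is a finite union of intervals. There are then $E',E''\in\mathcal A$ with $E'\subseteq E\subseteq E''$ and $\lambda_p(E''\setminus E')$ arbitrarily small. Lemma \ref{lem:leak}(b) and $G\ge0$ give $G(E')-\delta\le G(E)\le G(E'')+\delta$. Therefore
\[
|G(E)-\lambda_p(E)|\le3\kappa+\delta=1768\,\varepsilon.
\]
Lemma \ref{lem:leak}(c) and \eqref{eq:Qp} now give the result, with constant $1809$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(a) Since $R(z)$ has mean $z$ and $R(0)=\delta_0$, the rule $Q^{\net}$ has mean $\phi_i(\pi_V)$ and satisfies (i)--(iii). The rule $\overline Q$ applies $Q^{\net}$ to each realization of $V$. It is therefore mixture-linear and efficient conditionally on the noise. It inherits symmetry and dummy, and its mean is $\phi_i(\pi_V)$ by the linearity of $\phi_i$.

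Let $V(S)=2$ if $|S\cap\{1,2\}|=1$, and $V(S)=1$ otherwise. Then $\phi_1(\pi_V)=0$, so $\overline Q_1(V)=Q_1^{\net}(V)=\delta_0$. On the other hand, $Q_1^{\Sh}(V)(0)=0$.

\medskip
\noindent(b) For $d\le3$, Theorem \ref{thm:defect}, which is proved independently in Appendix \ref{app:B}, gives $\defect(Q^{\net})=0$. Averaging over realizations gives $\defect(\overline Q)=0$. The other claims were shown in (a).

\medskip
\noindent(c) Fix $i$. For $A\subseteq Z$, let $V_A$ equal $2$ on $A$ and $1$ elsewhere. Set
\[
\mu(A)=M_i(V_A)_2,\qquad c(A)=Q_i(V_A)(1,2).
\]
By merging consistency, for every $V$ and $C\subseteq Y$,
\begin{align}\label{eq:cut}
\mu(V^{-1}C)=\sum_{b\in C}M_i(V)_b,\qquad c(V^{-1}C)=Q_i(V)\big((Y\setminus C)\times C\big).
\end{align}
For disjoint $A,B$, apply \eqref{eq:cut} to the game with labels $1,2,3$ on $A$, $B$ and the rest. This gives
\[
\mu(A\cup B)=\mu(A)+\mu(B),\qquad c(A\cup B)\le c(A)+c(B).
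\]
Thus $\mu(\{S\}\times U)$ is a bounded additive function of $\rho(U)$. Consequently $\mu(A)$ is a linear functional of the scalar game $S\mapsto\rho(A_S)$. By Lemma \ref{lem:unanimity} this functional is $\phi_i$, so $M_i(V)=\phi_i(\pi_V)$. The lower bound on $\iota_i$ follows from $\|M_i(V)\|_1\le2\iota_i(V)$.

For the upper bound, fix a label $b$. Partition $A=V^{-1}(b)$ into $I=A\cap\sigma A$ and $A^\pm=(A\setminus I)\cap Z^\pm$. By dummy, $c(I)=0$.

The game with labels $1,2,3$ on $A^-$, $Z^+$, $Z^-\setminus A^-$ becomes a normalization game when $1$ and $3$ are merged. Its attribution is therefore concentrated on switches into label $2$. By \eqref{eq:cut}, $c(A^-)=0$.

Likewise, in the game with labels $1,2,3$ on $A^+$, $Z^-$, $Z^+\setminus A^+$, every switch starts at label $2$. No mass leaves label $1$, so
\[
c(A^+)=\mu(A^+)=\sum_{S\not\ni i}w(S)\,\mathbb P\big(V(S)\ne b,\ V(S\cup\{i\})=b\big).
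\]
By subadditivity, $c(A)\le c(A^+)$. Summing over $b$ and using \eqref{eq:cut} gives $\iota_i(V)\le\iota_i^{\Sh}(V)$. Attainment follows from (b), from \eqref{eq:R}, and from the existence part of the proof of Theorem \ref{thm:unique}, which holds for all $d$.

\medskip
\noindent(d) Suppose $V$ has $r$ players who are not dummies. Assign $R\big((\pi_V([n])-\pi_V(\varnothing))/r\big)$ to each of them, and $\delta_0$ to the others. This rule satisfies (i) and (iii). It satisfies (ii) because two symmetric players are either both dummies or both not. It satisfies (iv) because every self-map of a two-element set is bijective or constant.

Now let $V(S)=2$ if $S\cap\{1,2\}=\{1\}$, and $V(S)=1$ otherwise. The rule has $M_1(V)=0$, whereas $\phi_1(\pi_V)_2=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regression}]
The distributional Shapley value satisfies range, dummy and linear consistency by its definition. Efficiency and symmetry follow as in the proof of Theorem \ref{thm:unique}.

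Let $m\ge2$ and let $Q$ satisfy the five axioms. Identify $\R$ and $\R^2$ with the spans of the first one and the first two basis vectors. By the range condition, a game with values in either subspace has its attributions in that subspace. Linear maps between these spaces extend to $\R^m$, so linear consistency applies to them.

\medskip
\noindent\textit{Step 1: an induced rule on labels.} Take $Y=\N$. For $g:Y\to\R$, define $\Delta_g:\D\to\R$ by $\Delta_g[a\to b]=g(b)-g(a)$. Let $s(a)=2^a$. The map $\Delta_s$ is integer-valued. It is also injective, since the sign and the binary expansion of a nonzero number $2^b-2^a$ determine $a$ and $b$. By the range condition, for each $Y$-valued game $W$ there is a unique probability measure $\widehat Q_i(W)$ on $\D$ such that $Q_i(s\circ W)=(\Delta_s)_\#\widehat Q_i(W)$.

For any $g$, the two-output game $(s\circ W,g\circ W)$ takes values in the closed set $K=\{(s(a),g(a)):a\in Y\}$. The set $K-K=\{(\Delta_st,\Delta_gt):t\in\D\}$ is also closed, because its points have distinct integer first coordinates. Hence the attribution of this game is the image under $(\Delta_s,\Delta_g)$ of a law on $\D$. Projecting on the first output identifies that law as $\widehat Q_i(W)$. Projecting on the second gives
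\begin{align}\label{eq:transfer}
Q_i(g\circ W)=(\Delta_g)_\#\widehat Q_i(W).
\end{align}

The rule $\widehat Q$ inherits symmetry and dummy from $Q$. Taking $g=s\circ f$ in \eqref{eq:transfer}, and using the injectivity of $\Delta_s$, proves merging consistency. Taking $g=\mathbf 1_{\{b\}}$ proves the $b$-th coordinate of efficiency. By Theorem \ref{thm:unique}, $\widehat Q=Q^{\Sh}$.

\medskip
\noindent\textit{Step 2: real-valued games.} Let $V$ be real-valued and $\eta>0$. Enumerate the intervals $[k\eta,(k+1)\eta)$, $k\in\mathbb Z$, by $Y$. Let $g(a)$ be the left endpoint of interval $a$, and let $W(S)$ be the index of the interval containing $V(S)$. The game $(s\circ W,V)$ takes values in the closed set $\bigcup_a\{s(a)\}\times[g(a),g(a)+\eta]$. Its attribution is therefore concentrated on the closed set
\[
\big\{(\Delta_st,y):t\in\D,\ |y-\Delta_gt|\le\eta\big\}.
\]
Under this attribution, $t$ has law $Q_i^{\Sh}(W)$ by Step 1, and $y$ has law $Q_i(V)$. Also,
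\[
\big|V(S\cup\{i\})-V(S)-\Delta_g[W(S)\to W(S\cup\{i\})]\big|\le\eta.
\]
Thus both $Q_i(V)$ and $Q_i^{\Sh}(V)$ can be coupled within distance $\eta$ with $(\Delta_g)_\#Q_i^{\Sh}(W)$. Their integrals of any bounded $1$-Lipschitz function differ by at most $2\eta$. Since $\eta$ is arbitrary, they are equal.

\medskip
\noindent\textit{Step 3: vector-valued games.} For an $\R^m$-valued $V$, linear consistency and Step 2 show that $Q_i(V)$ and $Q_i^{\Sh}(V)$ have the same image under every linear functional. They therefore have the same characteristic function, and so coincide.

\medskip
\noindent\textit{Step 4: a single output.} Let $m=1$. If a deterministic game $v$ takes exactly two values $y,y'$, put $\theta=\phi_i(\mathbf 1_{v=y'})\in[-1,1]$ and
\[
Q_i(v)=|\theta|\,\delta_{\operatorname{sgn}(\theta)(y'-y)}+(1-|\theta|)\,\delta_0.
\]
This is unchanged if $y$ and $y'$ are exchanged, and its mean is $\phi_i(v)$. For all other deterministic games, put $Q_i(v)=Q_i^{\Sh}(v)$. Extend $Q$ to stochastic games by averaging over realizations.

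Range, efficiency, symmetry and dummy hold for each realization, and hence for the average. So does linear consistency, because a linear map of $\R$ is either zero or a bijective rescaling. The rule is mixture-linear. On the XOR of two features it gives $\delta_0$, whereas $Q^{\Sh}$ gives those features no mass at zero.
\end{proof}

\section{The role of shared noise}\label{app:B}

This appendix proves Theorem \ref{thm:defect}. The lower bound uses a feature whose effect disappears from the class probabilities after a suitable merging. The upper bound is a direct estimate for the measure \eqref{eq:R}.

\subsection{The lower bound}

Let $Q$ be prediction-based and satisfy efficiency and dummy. Fix an integer $k\ge1$ with $2k\le d$. Let $X$ be uniform on $C=\{1,\dots,k\}$, put $C'=\{k+1,\dots,2k\}$, and define
\[
V(S)=X\ \text{ if }1\notin S,\qquad V(S)=X+k\ \text{ if }1\in S.
\]
All other players are dummies. By efficiency, the coordinates of $M_1(V)$ sum to $1$ over $C'$ and to $-1$ over $C$. Since $Q_1(V)$ has mass one, it is concentrated on $C\times C'$.

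For $r=0,\dots,k-1$, let $f_r$ fix the labels outside $C'$ and send $k+b\in C'$ to the element of $C$ congruent to $b+r$ modulo $k$. Each $f_r(V(S))$ is uniform on $C$. Thus $f_r\circ V$ has the same predictive game as $S\mapsto X$, in which player $1$ is a dummy. Hence $Q_1(f_r\circ V)=\delta_0$.

Each pair in $C\times C'$ is sent to $0$ by exactly one $f_r$. For some $r$, the measure $(f_r)_\#Q_1(V)$ therefore has mass at most $1/k$ at $0$. This shows that $\defect(Q)\ge1-1/k$. Take $k=\lfloor d/2\rfloor$, or let $k\to\infty$ if $d=\infty$.

\subsection{Optimality of the net rule}

The net rule is prediction-based, and it satisfies efficiency and dummy because $R(z)$ has mean $z$ and $R(0)=\delta_0$. Its defect is at most $1$, so we may assume $d<\infty$. Put $k=\lfloor d/2\rfloor$. Since $\phi_i(\pi_{f\circ V})=f_\#\phi_i(\pi_V)$, it suffices to prove
\[
\TV\big(R(f_\#z),f_\#R(z)\big)\le1-1/k
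\]
for every $f:Y\to Y$ and every $z$ with sum zero and $0<t=\|z\|_1/2\le1$.

Consider the probability vectors $\alpha=f_\#(z^-)/t$ and $\beta=f_\#(z^+)/t$. Let $P$ be the law of $[a\to b]$ for independent $a\sim\alpha$ and $b\sim\beta$. By \eqref{eq:R},
\[
f_\#R(z)=(1-t)\delta_0+tP,\qquad R(f_\#z)=(1-t)\delta_0+tR(\beta-\alpha).
\]
The distance between these measures is $t(1-O)$, where
\[
O=\sum_{\xi\in\D}\min\{P(\xi),R(\beta-\alpha)(\xi)\}.
\]
We show that $O\ge1/k$. Write
\[
h_a=\min\{\alpha_a,\beta_a\},\qquad x_a=\alpha_a-h_a,\qquad y_a=\beta_a-h_a,\qquad \tau=\sum_ax_a=\sum_ay_a=1-\sum_ah_a.
\]
We have $P(0)=\sum_a\alpha_a\beta_a\le\sum_ah_a=R(\beta-\alpha)(0)$, and $x_ay_a=0$ for all $a$. Therefore
\begin{align}\label{eq:overlap}
O=\sum_a\alpha_a\beta_a+\sum_{a,b}\min\Big\{\alpha_a\beta_b,\frac{x_ay_b}{\tau}\Big\},
\end{align}
where the second sum is absent if $\tau=0$.

Call a label $a$ \emph{mixed} if $h_a>0$. A mixed label has at least two preimages under $f$, one where $z$ is negative and one where it is positive. Hence there are at most $k$ mixed labels. If $\tau=0$, then $O=\sum_ah_a^2\ge1/k$ by the Cauchy--Schwarz inequality. Assume from now on that $\tau>0$.

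\medskip
\noindent\textit{Case 1: at most $k-1$ labels are mixed.} Each minimum in \eqref{eq:overlap} is at least $x_ay_b$, so
\[
O\ge\sum_ah_a^2+\tau^2.
\]
The right-hand side is the sum of the squares of at most $k$ nonzero numbers whose sum is one. It is thus at least $1/k$.

\medskip
\noindent\textit{Case 2: exactly $k$ labels are mixed.} Their preimages contain at least $2k\ge d-1$ labels. So at most one further label lies in the support of $\alpha$ or $\beta$, and it does not lie in both. Since \eqref{eq:overlap} is symmetric in $\alpha$ and $\beta$, we may assume that $\alpha$ is supported on $k$ labels. The inequalities $x_a\le\tau$, $y_b\le\beta_b$ and $\alpha_a\le1$ give
\[
\min\Big\{\alpha_a\beta_b,\frac{x_ay_b}{\tau}\Big\}\ge\frac{\alpha_ax_ay_b}{\tau}.
\]
Summing over $b$ and using $\beta_a\ge h_a$, we conclude that
\[
O\ge\sum_a\alpha_a(h_a+x_a)=\sum_a\alpha_a^2\ge\frac1k.
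\]
This completes the proof of Theorem \ref{thm:defect}. \qed

\end{document}
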